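# Sharp particle thresholds for a birth-death probabilistic program with the alive particle filter and delayed sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many particles the constant-rate birth-death program of Kudlicka et al. (2019) needs to estimate the marginal likelihood of a phylogeny with $n$ species. Standard particle filter theory suggests a number of order $n$. We prove that, on trees generated by the model itself, the answer is $n^{(1+o(1))\log\log n}$. Below this threshold the ratio of the estimate to the true value tends to zero, and above it the ratio tends to one. The threshold is the same for the bootstrap and the alive particle filter, with immediate or delayed sampling. Visiting smaller subtrees first does not remove the obstruction. Its cause is the position of one observe statement. Moving that statement and resampling within long branches preserves the posterior, but lowers the threshold to $n^{2+o(1)}$ with immediate sampling and $n^{1+o(1)}$ with delayed sampling. Both exponents are sharp.

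## 1 Introduction

Birth-death models describe how species arise and become extinct. Kudlicka et al. (2019) wrote such models as probabilistic programs that traverse an observed phylogeny and simulate its extinct side branches. For inference they combined an extended alive particle filter (APF) with delayed sampling of the rates (Murray et al., 2018). They proved that the marginal likelihood estimate is unbiased, and found large gains over the bootstrap particle filter (BPF) on a tree with 87 species.

Ronquist et al. (2021) extended the approach to many diversification models. To our knowledge, the supplement of that paper first reported that depth-first inference is sensitive to the orientation of the tree, and proposed visiting the shorter subtree first. Lundén et al. (2021, 2023) proved correctness under different placements of resampling and automated that placement. Sherlock et al. (2026) constructed an unbiased variant of the APF with a bounded number of simulations. None of these works determines how the number of particles must grow with the tree.

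For models that forget their past, it suffices to take the number of particles proportional to the number of steps (Cérou et al., 2011; Del Moral et al., 2015). These results do not apply here, because the rates are static and the weights are unbounded. Marginalizing static parameters does not in general prevent degeneracy either (Chopin et al., 2010).

In this paper we determine the particle requirement of the constant-rate birth-death (CRBD) program. Our main contribution is a sharp superpolynomial threshold for all four inference methods compared by Kudlicka et al. We also give an equivalent program with polynomial thresholds, for which delayed sampling provably saves a factor $n^{1+o(1)}$.

We build on several known ideas. Moving a factor within a program is an instance of the heuristic factors described by Stuhlmüller et al. (2015). Our second-moment bound adapts expansions of Cérou et al. (2011) and Andrieu et al. (2018). Restricting to a set of high posterior probability, for both upper and lower bounds, follows Chatterjee and Diaconis (2018).

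Section 2 describes the model and the algorithms. Section 3 identifies the problem and modifies the program. We state the results in Section 4 and discuss their scope in Section 5. The proofs are in the supplementary material.

## 2 Background

### 2.1 Birth-death processes and reconstructed phylogenies

Let $\theta=(\lambda,\mu)$ denote the speciation and extinction rates, and let $r=\lambda-\mu$. Time is measured backward from the present. Define

$$F_\theta(\tau)=1+\lambda\int_0^\tau e^{ru}du,\qquad S_\theta(\tau)=\frac{e^{r\tau}}{F_\theta(\tau)},\qquad p_\theta(\tau)=\frac{e^{r\tau}}{F_\theta(\tau)^2},\qquad f_\theta=\lambda p_\theta .$$

A species alive at time $\tau$ has extant descendants with probability $S_\theta(\tau)$ (Kendall, 1948). Differentiation gives $f_\theta=-(1/F_\theta)'$ and

$$(\log F_\theta)'=\lambda S_\theta\ge\max(r,0),\qquad (\log p_\theta)'=r-2\lambda S_\theta\le 0. \tag{1}$$

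Fix true rates $\theta_0$ with $\lambda_0>\mu_0>0$, and let $h_1,h_2,\dots$ be independent with density $f_{\theta_0}$. The observed tree has tips $1,\dots,n$ from left to right. The most recent common ancestor of tips $i<j$ has age $\max(h_i,\dots,h_{j-1})$, so the root has age $\bar h=\max_{i<n}h_i$.

Conditioned on $\bar h<\tau$, this is the randomly oriented reconstructed tree of a CRBD process started at time $\tau$, given $n$ extant species (Gernhard, 2008; Lambert and Stadler, 2013). Our results persist under this conditioning whenever $n=O(F_{\theta_0}(\tau))$, since its probability is then bounded away from zero. This is the typical case: given survival, the number of extant species has mean $F_{\theta_0}(\tau)$.

### 2.2 The CRBD model as a probabilistic program

The prior $\pi_0$ is a fixed product of two gamma densities. The *original program*, Algorithm 3 of Kudlicka et al., visits the $T=2n-2$ branches in depth-first order, left child first. Step $t$ covers the time interval $[\tau_t,\tau_t+\Delta_t]$ of its branch.

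Along the branch, the program simulates hidden speciations at rate $\lambda$, and it simulates a hidden subtree from each of them. Let $x_t$ denote the outcome, $q_t(x_t\mid\theta)$ its density, and $H_t$ the number of hidden subtrees. The weight is

$$W_t(\theta,x_t)=2^{H_t}\,\mathbf 1\{\text{all hidden subtrees die out}\}\;\lambda^{o_t}e^{-\mu\Delta_t}.$$

Here $o_t=1$ if the branch ends in a speciation, and $o_t=0$ if it ends in a tip. The factor $\lambda$ comes from the statement **observe** $0\sim\operatorname{Exponential}(\lambda)$.

*Immediate sampling* draws $\theta$ at the start of the first step and uses the weight $w_t=W_t$. *Delayed sampling* integrates $\theta$ out of both the simulation and the weight by gamma conjugacy.

### 2.3 Particle filters

Both filters keep $N\ge2$ particles. At each step, a *candidate* is generated by choosing a parent in proportion to its weight and propagating it.

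- The BPF generates and keeps $N$ candidates.
- The APF generates candidates until $N+1$ have positive weight, and keeps the first $N$ of those. Let $P_t$ denote the number generated.

Starting from $\widehat Z_0=1$, their respective estimates are

$$\widehat Z_t=\widehat Z_{t-1}\frac{\sum_{i=1}^N w_t^{(i)}}{N},\qquad \widehat Z_t=\widehat Z_{t-1}\frac{\sum_{i=1}^N w_t^{(i)}}{P_t-1}.$$

In both cases $\widehat Z=\widehat Z_T$ is unbiased for the marginal likelihood $Z$.

## 3 Methods

### 3.1 Intermediate distributions of the rates

Hidden speciations whose subtrees die out, and those whose subtrees survive, form independent Poisson processes. Therefore

$$\mathbb E_\theta\big[z^{H_t};\ \text{all die out}\big]=\exp\int_{\tau_t}^{\tau_t+\Delta_t}\lambda\big(z(1-S_\theta)-1\big)\,d\tau. \tag{2}$$

Taking $z=2$ and $z=4$ and using (1), we get

$$\ell_t(\theta):=\mathbb E_\theta W_t=\lambda^{o_t}\frac{p_\theta(\tau_t+\Delta_t)}{p_\theta(\tau_t)},\qquad \mathbb E_\theta W_t^2=e^{\lambda\Delta_t}\ell_t(\theta)^2. \tag{3}$$

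Let $L_t=\ell_1\cdots\ell_t$ and $Z_t=\int\pi_0L_t$, so that $Z=Z_T$. After step $t$, the filters target the density $\pi_t=\pi_0L_t/Z_t$ for the rates.

The steps after one tip, up to and including the next tip, form a downward path that we call a *descent*. The first descent starts at the root, and descent $i+1$ starts at age $h_i$. The ratios in (3) telescope along each descent.

Let $i_t$ be the number of tips reached by step $t$, and let $J_t=\max(i_t-2,0)$. Assigning one factor $\lambda$ to each of descents $2,\dots,J_t+1$ gives

$$L_t(\theta)=\lambda^{k_t}\,\chi_t(\theta)\prod_{i=1}^{J_t}f_\theta(h_i),\qquad k_t=o_1+\dots+o_t-J_t. \tag{4}$$

The factor $\chi_t\le1$ collects the ratios from the at most three other descents that have begun. In the original program $0\le k_t\le t-2i_t+2$, and the upper bound counts the unvisited branches whose parent node has been reached.

The product in (4) is an ordinary likelihood, but the surplus $\lambda^{k_t}$ favors high rates. The first descent passes $d\approx\log n$ speciations. For $\lambda=\mu=R$ we have $p_\theta(\tau)=(1+R\tau)^{-2}$, so $L_d$ is about $R^d$, while the prior density is only as small as $e^{-O(R)}$. With $R$ near $d$, these rates outweigh the true ones by about $d^d\approx n^{\log\log n}$.

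This calculation is only a guide. By (3), particles with high rates also have very noisy weights, so a finite population might never realize their advantage. Lemmas 3 and 7 show that it does, and that the particles relevant to the final posterior are then lost.

### 3.2 Postponing the speciation observations

The original program has $n-2$ speciation observations. The *modified program* makes them at tips $3,\dots,n$ instead. It also cuts long branches into segments, each of which is one step.

**Algorithm 1.** The modified CRBD program.

```
(λ, μ) ~ prior;  tips ← 0
for each branch, in depth-first order:
    cut the branch into ⌈length⌉ equal segments
    for each segment [τ, τ+Δ], oldest first:
        H ~ Poisson(λΔ)
        simulate H hidden subtrees from uniform times in the segment
        multiply the weight by 2^H if all die out, and by 0 otherwise
        observe 0 ~ Poisson(μΔ)
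        if τ = 0:
            tips ← tips + 1
            if tips > 2: observe 0 ~ Exponential(λ)
        resample
```

Equations (2)–(4) still hold, now with $k_t=0$ for every $t$. The function $L_T$ is unchanged, and hence so are $Z$ and the posterior. The modification preserves conjugacy and does not use the closed form of the likelihood.

## 4 Results

Let $n\to\infty$ with $N=N(n)$. We say that a method *succeeds* if $\widehat Z/Z\to1$, and *fails* if $\widehat Z/Z\to0$. Both limits are in probability over the tree and the algorithm. Throughout, $\delta\in(0,1)$ is arbitrary and fixed, and logarithms are natural.

**Table 1.** Particle thresholds, valid for both the BPF and the APF.

| | Immediate sampling | Delayed sampling |
|---|---|---|
| Original program | $n^{(1+o(1))\log\log n}$ | $n^{(1+o(1))\log\log n}$ |
| Modified program | $n^{2+o(1)}$ | $n^{1+o(1)}$ |

### 4.1 Original program

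**Theorem 1.** *For the original program, each of the four methods fails if $N\le n^{(1-\delta)\log\log n}$ and succeeds if $N\ge n^{(1+\delta)\log\log n}$.*

Reorienting the tree shortens the first descent, but only by a constant factor.

**Theorem 2.** *Suppose that the original program always visits first the subtree with fewer tips, or always the subtree with smaller total branch length. Let $c_*=1/(1+\log2)\approx0.59$. Each of the four methods fails if $\sqrt n\le N\le n^{(1-\delta)c_*\log\log n}$.*

### 4.2 Modified program

**Theorem 3.** *Consider the modified program with either filter.*

1. *Immediate sampling fails if $N\le n^{2-\delta}$ and succeeds if $N\ge n^{2+\delta}$.*
2. *Delayed sampling fails if $N=o(n)$ and succeeds if $N\ge n^{1+\delta}$.*

*If the observations are moved but the branches are not cut, the same statements hold when $\mu_0\le\lambda_0/2$. For every $\mu_0<\lambda_0$, that version succeeds with polynomially many particles.*

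## 5 Discussion and conclusion

We found the particle thresholds of the CRBD program under four inference methods. The superpolynomial requirement comes from the intermediate distributions, which the APF and delayed sampling leave unchanged. Below the threshold the estimate remains unbiased, but its mean is carried by rare runs. After the observations are moved, delayed sampling attains a nearly linear threshold.

The results are asymptotic and do not predict the variances measured on a tree with 87 species. They count particles, so they do not bound the additional propagations made by the APF.

Programs for models with varying rates also collect speciation factors on the way down the tree. A natural analogue of our modification is to store each factor until the traversal returns to its node. Whether this gives polynomial thresholds for such models remains open.

# Supplementary material

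## A Particle filter bounds for a fixed tree

We treat both sampling strategies together. A particle has a history $\mathbf x_t$ and carries a distribution $\kappa_t$ for the rates, with $\kappa_0=\pi_0$. At step $t$, draw $\theta\sim\kappa_{t-1}$ and $x_t\sim q_t(\cdot\mid\theta)$. Immediate sampling records both in the history, and delayed sampling records only $x_t$.

Let $\tilde\kappa_t$ be the conditional law of $\theta$ given this record. Then $w_t=\tilde\kappa_t(W_t)$ and, when $w_t>0$, $\kappa_t=W_t\tilde\kappa_t/w_t$. Thus $w_t\kappa_t(\varphi)$ is a conditional expectation of $W_t\varphi(\theta)$. For $\varphi\ge0$, equation (3) and Jensen's inequality give

$$\mathbb E[w_t\kappa_t(\varphi)\mid\mathbf x_{t-1}]=\kappa_{t-1}(\ell_t\varphi),\qquad \mathbb E[(w_t\kappa_t(\varphi))^2\mid\mathbf x_{t-1}]\le\kappa_{t-1}(e^{\lambda\Delta_t}\ell_t^2\varphi^2). \tag{5}$$

For a function $\phi$ of the history, define

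$$Q_t\phi=\mathbb E[w_t\phi(\mathbf x_t)\mid\mathbf x_{t-1}],\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad \gamma_t(\phi)=Q_{0,t}\phi .$$

Let $\Pi_t$ be the law under which $\theta\sim\pi_t$ and, given $\theta$, the outcomes $x_1,\dots,x_t$ are independent with densities $\rho_u=W_uq_u/\ell_u$. By Bayes' rule and induction, the history has law $\gamma_t/Z_t$ under $\Pi_t$, and $\kappa_t$ is the conditional law of $\theta$ given the history. Under $\rho_u$, the hidden subtrees form a Poisson process: they are proposed at rate $2\lambda$ and retained if they die out.

Let $\mathcal F_t$ contain everything the filter generates through step $t$. Let $\widehat\gamma_t$ be the weighted empirical measure of the kept histories, scaled to have total mass $\widehat Z_t$. Set

$$\widetilde Z_{t-1}=a_t\widehat Z_{t-1}.$$

Here $a_t=1$ for the BPF. For the APF, $a_t$ is the probability, given $\mathcal F_{t-1}$, that a candidate at step $t$ has positive weight.

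**Lemma 1.** *Let $\phi,\psi\ge0$. Conditionally on $\mathcal F_{t-1}$:*

(a) $\mathbb E\widehat\gamma_t(\phi)=\widehat\gamma_{t-1}(Q_t\phi)$.

(b) $\mathbb E[\widehat\gamma_t(\phi)\widehat\gamma_t(\psi)]\le\widehat\gamma_{t-1}(Q_t\phi)\,\widehat\gamma_{t-1}(Q_t\psi)+\dfrac{\widetilde Z_{t-1}}{N-1}\widehat\gamma_{t-1}\big(Q_t(w_t\phi\psi)\big)$.

(c) *If $\widetilde Z_{t-1}>0$, the probability that some kept particle has its parent in a set $G$ is at most $N\widehat\gamma_{t-1}(G)/\widetilde Z_{t-1}$.*

(d) *If $\mathbb P(w_t\phi=0\mid\mathbf x_{t-1})\ge\varepsilon$ for all $\mathbf x_{t-1}$, then*
$$\mathbb E\sqrt{\widehat\gamma_t(\phi)}\le e^{-\varepsilon/(8N+8)}\sqrt{\widehat\gamma_{t-1}(Q_t\phi)}.$$

*Proof.* We may assume $\widehat Z_{t-1}>0$. Write $a=a_t$ and $P=P_t$. The law $\nu$ of a candidate satisfies $\widehat Z_{t-1}\nu(w_t\phi)=\widehat\gamma_{t-1}(Q_t\phi)$. The BPF keeps $N$ independent draws from $\nu$, which gives (a)–(c).

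The APF keeps $N$ independent draws from $\nu(\cdot\mid w_t>0)$, which gives (c). These draws are independent of $P$, and $\mathbb P(P=k)=\binom{k-1}{N}a^{N+1}(1-a)^{k-N-1}$. Summing the negative binomial series,

$$\mathbb E\frac N{P-1}=a,\qquad \mathbb E\frac1{(P-1)^2}\le\mathbb E\frac1{(P-1)(P-2)}=\frac{a^2}{N(N-1)}.$$

The first identity gives (a), as in Kudlicka et al. For (b), the product of the two sums over kept particles has mean
$$N(N-1)\,\nu(w_t\phi)\nu(w_t\psi)/a^2+N\,\nu(w_t^2\phi\psi)/a,$$
and we multiply by the second bound.

For (d), let $K\sim\operatorname{Binomial}(N,b)$ count the kept particles with $w_t\phi>0$. Then $ab\le1-\varepsilon$, and we may assume $b>0$. Put $X_1=K/(Nb)$. Put $X_2=N/(a(P-1))$ for the APF and $X_2=1$ for the BPF. These are independent with mean one. Given them, $\widehat\gamma_t(\phi)$ has mean $X_1X_2\,\widehat\gamma_{t-1}(Q_t\phi)$.

If $X\ge0$ has mean one and $\sigma$ has mean zero, Cauchy–Schwarz applied to $(\sqrt X-1)\cdot(\sqrt X+1)\sigma$ gives

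$$\mathbb E[X\sigma]^2\le4\big(1-\mathbb E\sqrt X\big)\big(\mathbb E\sigma^2+\mathbb E[X\sigma^2]\big).$$

We apply this twice.

- Weighting by $X_1$ turns $K$ into $1+\operatorname{Binomial}(N-1,b)$. For $\sigma=K-Nb$ we get $\mathbb E[X_1\sigma]=1-b$, and both second moments are at most $N(1-b)$.
- In the APF, weighting by $X_2$ turns $P-1$ into the time of the $N$-th success. For $\sigma=N+1-aP$ we get $\mathbb E[X_2\sigma]=1-a$, and both second moments are at most $(N+1)(1-a)$.

Hence $\mathbb E\sqrt{X_1X_2}\le\exp(-(2-a-b)/(8N+8))$. Since $2-a-b\ge1-ab\ge\varepsilon$, Jensen's inequality gives (d). ∎

Part (a) implies $\mathbb E\widehat\gamma_t=\gamma_t$. In particular, for any set $G$ of histories,

$$\mathbb E\big|\widehat Z-\widehat\gamma_T(G)\big|=Z\,\Pi_T(G^c). \tag{6}$$

**Lemma 2.** *Let $\bar\pi=\max_{0\le t\le T}\pi_t$ and $\xi_s=(Z_{s-1}/Z_s)\,w_s\,\kappa_s(\bar\pi/\pi_s)$. If $\Pi_T\big(\sum_s\xi_s\le\varepsilon_nN\big)\to1$ for some $\varepsilon_n\to0$, the method succeeds.*

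*Proof.* Put $\Xi_t=\prod_{s\le t}(1+\xi_s/(N-1))$. We show by induction that, for every $\phi\ge0$,

$$\mathbb E[\widehat Z_t\,\widehat\gamma_t(\phi)]\le Z_t\,\gamma_t(\Xi_t\phi).$$

This is trivial for $t=0$. Applying Lemma 1(b) at steps $t,t-1,\dots,1$ bounds the left side by

$$Z_t\gamma_t(\phi)+\frac1{N-1}\sum_{s=1}^t\mathbb E\Big[\widehat Z_{s-1}\,\widehat\gamma_{s-1}\big(Q_s(w_s\cdot Q_{s,t}1\cdot Q_{s,t}\phi)\big)\Big].$$

By (5), $Q_{s,t}1=\kappa_s(L_t/L_s)$, so $Z_{s-1}w_sQ_{s,t}1\le Z_t\xi_s$. The induction hypothesis therefore bounds the $s$-th expectation by $Z_t\gamma_t(\Xi_{s-1}\xi_s\phi)$. The sum telescopes, proving the claim.

For $G=\{\sum_s\xi_s\le\varepsilon_nN\}$, the variable $\widehat\gamma_T(G)/Z$ has mean tending to one and second moment at most $e^{2\varepsilon_n}$. Now apply (6). ∎

**Lemma 3.** *Let $1\le D<T$, $R\ge1$ and $V\ge D$. Let $B$ be a set of rates such that*

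$$\pi_0(B)L_t(\theta)\ge R^t/V,\qquad e^{\lambda\Delta_{t+1}}\le V\qquad(\theta\in B,\ 0\le t\le D).$$

*Let $\zeta$ be the minimum of $D$ and the first $t\ge0$ with $\widetilde Z_t>NR^t/V^4$. Then $\widetilde Z_\zeta\ge R^\zeta/(2V^2)$ with probability at least $1-8/V$.*

*Proof.* Put $\varphi_t=\mathbf 1_B/(\pi_0(B)L_t)\le V/R^t$ and $M_t=\widehat\gamma_t(\kappa_t(\varphi_t))$. Since $\ell_t\varphi_t=\varphi_{t-1}$, equation (5) and Lemma 1(a) show that $M_t$ is a martingale with $M_0=1$. On $\{\zeta\ge t\}$, equation (5) and Lemma 1(b) give

$$\operatorname{var}(M_t\mid\mathcal F_{t-1})\le\frac{\widetilde Z_{t-1}}{N-1}\,\frac{V^2}{R^{t-1}}M_{t-1}\le\frac{2M_{t-1}}{V^2}.$$

Thus $\operatorname{var}M_\zeta\le2/V$, and $M_\zeta\ge1/2$ with probability at least $1-8/V$.

A candidate without hidden speciations has positive weight. For either filter it follows that

$$\widetilde Z_t\ge\widehat\gamma_t\big(\kappa_t(e^{-\lambda\Delta_{t+1}})\big)\ge R^tM_t/V^2 .$$

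Take $t=\zeta$. ∎

We will use the set $B_R=\{R\le\mu\le\lambda\le R+1/\bar h\}$. For $R,\bar h\ge1$, the definitions give

$$\pi_0(B_R)\ge e^{-O(R)}\bar h^{-2},\qquad p_\theta(\bar h)\ge\big(1+e(R+1)\bar h\big)^{-2}\quad\text{on }B_R. \tag{7}$$

## B Properties of the observed tree

"With high probability" means with probability tending to one. The constants $c,C>0$ may change from line to line, and asymptotic bounds are uniform in $t$.

Put $\omega=\log\log n$, $j_n=\lceil\log^4n\rceil$ and $A_t=\Delta_1+\dots+\Delta_t$. Call $t\ge0$ *early* if $J_t<j_n$, and *late* otherwise. The prior moments satisfy

$$m_k:=\int\lambda^k\pi_0=\exp\big(k\log(k+1)+O(k)\big).$$

For the original program, call the first $d$ branches *regular* if $d\asymp\log n$, all of them end in speciations, and for a constant $\beta>0$,

$$\Delta_t=O(\log d),\qquad A_t=\beta t+O(d^{2/3})\qquad(t\le d).$$

**Lemma 4.** *With high probability:*

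(a) $r_0\bar h=\log n+O(\omega)$.

(b) *Every descent has $O(\log n)$ steps. Also $k_t\le4\log n$ for all $t$, and $k_t\le(1+o(1))\log n$ for early $t$.*

(c) *The first $d$ branches are regular for some $d=(1+o(1))\log n$.*

(d) *The values $h_1,\dots,h_{j_n+2}$, and all branch lengths in the first $j_n+2$ descents, are $O(\omega)$.*

(e) *If $\mu_0\le\lambda_0/2$, the sum of $e^{\lambda_0\Delta}$ over all branch lengths $\Delta$ is at most $n^{1+o(1)}$.*

*Proof.* The variables $y_i=\log F_{\theta_0}(h_i)$ are independent standard exponentials, and $y_i=r_0h_i+O(1)$. With high probability $|\max_{i<n}y_i-\log n|\le\omega$, which gives (a).

(b) Let $\mathcal R_i$ count the left-to-right maxima of $h_i,\dots,h_{n-1}$. These correspond to the ancestors that have tip $i$ in their left subtree. Hence $1+\mathcal R_i$ bounds both the number of branches in descent $i$ and the number of branches waiting during it.

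Record indicators are independent, with means $1,1/2,1/3,\dots$. Chernoff's bound gives

$$\mathbb P(\mathcal R_i>3\log n)=O(n^{e-4}),\qquad \mathbb P\big(\mathcal R_i>\log n+\log^{2/3}n\big)\le e^{-c\log^{1/3}n}.$$

Sum the first bound over $i\le n$ and the second over $i\le j_n+2$. Cutting branches adds at most $\bar h$ steps to a descent.

(c) Take $d=\mathcal R_1-1=(1+o(1))\log n$. The nodes of the first descent are the records of $h_1,\dots,h_{n-1}$ in reverse order. By memorylessness, the record values of $(y_i)$ are partial sums of independent standard exponentials. With high probability, the first $d+1$ increments are $O(\log d)$, and their partial sums differ from their means by $O(d^{2/3})$. This gives regularity with $\beta=1/r_0$.

(d) The maximum of $j_n+2$ standard exponentials is $O(\omega)$ with high probability. This bounds descents $2,\dots,j_n+2$, and the last branch of the first descent, which has length $h_1$. Part (c) covers the rest.

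(e) Measure branch lengths on the $y$ scale. By (1), a branch of length $\Delta$ has $y$-length $x\ge r_0\Delta$, so $e^{\lambda_0\Delta}\le e^{2x}$.

A block of $k+1$ consecutive tips lies below a branch of $y$-length greater than $x$ exactly when its bordering $y$-values exceed the maximum of its $k$ inner values by more than $x$. Here the empty maximum is zero. This has probability $2e^{-2x}/((k+1)(k+2))$ for an interior block, and $e^{-x}/(k+1)$ for a block at one end.

The expected number of such branches is therefore at most $2ne^{-2x}+2(1+\log n)e^{-x}$. Integrating against $2e^{2x}dx$ up to $\log n+\omega$ gives $O(n\log^2n)$. With high probability no branch has larger $y$-length, and Markov's inequality finishes the proof. ∎

Fix a sufficiently small closed disc $U\subset\{0<\mu<\lambda\}$ centered at $\theta_0$. Let $U_n$ be the disc with the same center and radius $\omega^2/\sqrt n$.

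**Lemma 5.** *With high probability, for either program, with or without cutting in the modified one:*

(a) $\pi_T(U_n)=1-o(1)$.

(b) *For late $t$, $\pi_t\ge t\,n^{-o(1)}$ on $U_n$, and $\pi_t(U^c)\le e^{-cJ_t}$.*

(c) *For early $t$, $\pi_t\ge n^{-1-o(1)}\lambda_0^{k_t}/m_{k_t}$ on $U_n$.*

(d) *$\bar\pi\le n^{1+o(1)}$ on $U_n$, and $\int\bar\pi\le n^{o(1)}$.*

*Proof.* By (4), $\pi_t\propto g_t\Lambda_{J_t}$, where

$$g_t=\pi_0\lambda^{k_t}\chi_t,\qquad \Lambda_j(\theta)=\prod_{i\le j}\frac{f_\theta(h_i)}{f_{\theta_0}(h_i)}.$$

*Local bounds.* On $U$,
$$\log f_\theta(h)=\log(\lambda r^2)-rh-2\log(\lambda-\mu e^{-rh}).$$
Its gradient in $\theta$ is $O(1+h)$, and its second and third derivatives are bounded uniformly in $h$. Lemma 4 then gives $g_t(\theta_0)\ge n^{-C}$, and $|\nabla\log g_t|\le C\log n$ on $U$.

The Fisher information at $\theta_0$ is nonsingular. Indeed, if a directional derivative of $f_\theta$ vanishes identically, so do those of $F_\theta$ and of $F_\theta'(h)=\lambda e^{rh}$. This forces the direction to be zero.

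By the strong law and the third-derivative bound, the Hessian of $j^{-1}\log\Lambda_j$ has eigenvalues in $[-C,-c]$ throughout $U$ for all large $j$, provided $U$ is small. By the law of the iterated logarithm, $|\nabla\log\Lambda_j(\theta_0)|\le\omega\sqrt j$ for all $j\le n$, with high probability.

For late $t$ and $\theta\in U$, write $j=J_t$ and $z=\sqrt j\,|\theta-\theta_0|$. Taylor's theorem gives

$$-Cz^2-2\omega z\le\log\frac{\pi_t(\theta)}{\pi_t(\theta_0)}\le-cz^2+2\omega z. \tag{8}$$

*Global bounds.* We use the testing argument of Schwartz (1965). The values $F_\theta(1)$ and $F_\theta(2)$ determine $\theta$ continuously, since

$$e^r=\frac{F_\theta(2)-F_\theta(1)}{F_\theta(1)-1},\qquad \lambda=\frac{F_\theta(1)-1}{\int_0^1e^{ru}du}.$$

So there is $\eta>0$ such that, for every $\theta\notin U$, the tail probability $1/F_\theta$ differs from $1/F_{\theta_0}$ by at least $2\eta$ at 1 or at 2. If $f_\theta$ has mass less than one, place the missing mass at infinity.

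Let $\mathcal A_j$ be the event that the fractions of $h_1,\dots,h_j$ exceeding 1 and 2 are within $\eta$ of their means. Hoeffding's inequality gives

$$\mathbb P(\mathcal A_j^c)\le4e^{-2\eta^2j},\qquad \mathbb E[\Lambda_j(\theta);\mathcal A_j]\le\mathbb P_\theta(\mathcal A_j)\le e^{-2\eta^2j}\quad(\theta\notin U).$$

Also $\mathbb E\Lambda_j(\theta)\le1$ for every $\theta$. By Markov's inequality and a union bound, with high probability, for all integers $0\le k\le4\log n$,

$$\int_{U^c}\lambda^k\pi_0\Lambda_j\le m_ke^{-\eta^2j}\quad(j\ge j_n),\qquad \int\lambda^k\pi_0\Lambda_j\le m_k\log^6n\quad(j<j_n). \tag{9}$$

*Late steps.* Since $j\ge\log^4n$, equation (9) gives $\pi_t(U^c)/\pi_t(\theta_0)\le e^{-\eta^2j/2}$. Integrating (8) in two dimensions now shows that $\pi_t(\theta_0)=je^{O(\omega^2)}$. On $U_n$ we have $z\le\omega^2$, so $\pi_t=je^{O(\omega^4)}$ there. As $t=O(j\log n)$, this proves (b).

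Equation (8) also gives, on $U$,

$$\pi_t(\theta)\le je^{O(\omega^2)-cz^2/2}\le n^{o(1)}\min\big(n,|\theta-\theta_0|^{-2}\big). \tag{10}$$

For $t=T$ we have $j=n-2$, so the mass of $U\setminus U_n$ is at most $e^{O(\omega^2)-c\omega^4}$. This proves (a).

*Early steps.* By Lemma 4(a,d), $\chi_t(\theta_0)\ge n^{-1-o(1)}$. Equation (9) then gives the bound in (c) at $\theta_0$. The function $\log\pi_t$ is $O(\log^5n)$-Lipschitz on $U$, so the bound extends to $U_n$. Since $\pi_t$ integrates to one, the Lipschitz bound also gives $\pi_t=O(\log^{10}n)$ on $U_n$.

Together with (10), this proves the first part of (d). For the integral, there are only $O(\log^5n)$ early steps, each contributing mass one. The maximum over late steps contributes at most $n^{o(1)}$ on $U$ by (10), and $o(1)$ outside $U$ by (b). ∎

## C Proofs of the particle thresholds

We now fix a sequence of trees satisfying Lemmas 4 and 5.

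**Lemma 6.** *For either program, every method fails if $N=o(n)$.*

*Proof.* The branch above an interior tip $i$ has length $\min(h_{i-1},h_i)$. By the law of large numbers, we may assume that at least $cn$ tips $i>n/2$ have a branch of length at least one. Let $I$ be the set of steps ending at these tips. Then $\Delta_t\ge1/2$ for $t\in I$, whether or not branches are cut.

Let $G$ be the set of histories with $\kappa_{t-1}(U)\ge1/2$ for all $t\in I$. By Markov's inequality,
$$\Pi_{t-1}\big(\kappa_{t-1}(U)<1/2\big)\le2\pi_{t-1}(U^c).$$
Given $\theta$, the history through step $t-1$ has the same law under $\Pi_T$ as under $\Pi_{t-1}$. Lemma 5 therefore gives

$$\Pi_T(G^c)\le\pi_T(U_n^c)+\sum_{t\in I}2\pi_{t-1}(U^c)\sup_{U_n}\frac{\pi_T}{\pi_{t-1}}\to0.$$

Put $\phi_t=Q_{t,T}\mathbf 1_G$, and take $t\in I$. If $\kappa_{t-1}(U)<1/2$, then $\phi_t=0$. Otherwise, by (1), some hidden subtree survives with probability at least $\varepsilon=\frac12\inf_U(1-e^{-r/2})>0$.

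Apply Lemma 1(d) with this $\varepsilon$ at the steps in $I$, and with $\varepsilon=0$ at the others. We obtain
$$\mathbb E\sqrt{\widehat\gamma_T(G)/Z}\le e^{-\varepsilon|I|/(8N+8)}\to0.$$
Conclude by (6). ∎

**Lemma 7.** *Consider the original program, with any orientation of the tree for which the first $d$ branches are regular. Every method fails if $\sqrt n\le N\le d^{(1-\delta)d}$.*

*Proof.* Set

$$R=d^{1-\delta/2},\qquad V=e^{R\log^2d},\qquad D=d-1,\qquad t_0=d/\log^2d.$$

For $t\le d$ we have $\lambda^tp_\theta(\bar h)\le L_t\le\lambda^t$. By (7) and regularity, Lemma 3 applies to $B_R$ for large $n$.

*The total weight becomes large.* Since $\mathbb E\widetilde Z_t\le Z_t\le m_t$,

$$\mathbb P(\zeta<t_0)\le\sum_{t<t_0}\frac{m_tV^4}{N}\le\frac{e^{o(d)}}{N}\to0.$$

If $t_0\le\zeta<D$, then $\widetilde Z_\zeta>NR^\zeta/V^4$, where $\log V=o(t_0)$ and $R\to\infty$. If $\zeta=D$, then outside the exceptional event of Lemma 3,
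$$\widetilde Z_\zeta\ge R^{d-1}/(2V^2)=d^{(1-\delta/2-o(1))d}.$$
Combining the two cases, for every constant $C$, with high probability

$$\zeta\ge t_0\quad\text{and}\quad\widetilde Z_\zeta\ge NC^\zeta. \tag{11}$$

*Typical posterior histories carry little weight.* For $t_0\le t\le D$, regularity gives $A_t\asymp t$. Let

$$G_t=\{H_1+\dots+H_t\le C_1t\},\qquad G=\bigcap_{t_0\le t\le D}G_t.$$

Under $\Pi_T$, given $\theta\in U$, the sum $H_1+\dots+H_t$ is Poisson with mean at most $2\lambda A_t$. For a large constant $C_1$, the event $G_t^c$ thus has conditional probability at most $e^{-ct}$. The posterior $\pi_T$ does not depend on the orientation, so $\pi_T(U)\to1$. Hence $\Pi_T(G)\to1$.

Equation (2) with $z=1/2$ gives $\mathbb E_\theta[4^{-H_u}W_u]\le\lambda e^{-\lambda\Delta_u/2}$ for $u\le d$. Consequently, for a constant $C_2$,

$$\gamma_t(G_t)\le4^{C_1t}\sup_{\lambda>0}\lambda^te^{-\lambda A_t/2}=4^{C_1t}\Big(\frac{2t}{eA_t}\Big)^t\le C_2^t.$$

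*These histories are lost.* Let $\mathcal E_t$ be the event that some particle kept at step $t+1$ has its parent in $G_t$. By Lemma 1(c),

$$\mathbb P\big(\mathcal E_t,\ \widetilde Z_t\ge N(2C_2)^t\big)\le\frac{\gamma_t(G_t)}{(2C_2)^t}\le2^{-t}.$$

Sum over $t_0\le t\le D$ and use (11) with $C=2C_2$. With high probability $\mathcal E_\zeta$ does not occur, and then $\widehat\gamma_T(G)=0$. Conclude by (6). ∎

**Lemma 8.** *Let*
$$\Sigma=\sum_te^{\lambda_0\Delta_t},\qquad \mathcal M=\max_{t\text{ early}}m_{k_t}/\lambda_0^{k_t}.$$
*With $\Pi_T$-probability tending to one,*

$$\sum_t\xi_t\le\begin{cases}n^{1+o(1)}(n\mathcal M+\Sigma)&\text{for immediate sampling,}\\ n^{o(1)}(n\mathcal M+\Sigma)&\text{for delayed sampling.}\end{cases}$$

*Proof.* Condition on the rates $\theta^*$ drawn under $\Pi_T$. By Lemma 5(a) we may assume $\theta^*\in U_n$. Let $v_t=W_t(\theta^*,x_t)/\ell_t(\theta^*)$. By (3), its conditional mean is $e^{\lambda^*\Delta_t}\le2e^{\lambda_0\Delta_t}$ for large $n$. Markov's inequality and Lemma 4(b,d) give, with high probability,

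$$\sum_tv_t\le n^{o(1)}\Sigma,\qquad\sum_{t:\ t-1\text{ early}}v_t\le n^{o(1)}. \tag{12}$$

For immediate sampling, $\kappa_t$ is the point mass at $\theta^*$. Using $\pi_t=\pi_{t-1}\ell_tZ_{t-1}/Z_t$ and Lemma 5(d),

$$\xi_t=v_t\frac{\bar\pi(\theta^*)}{\pi_{t-1}(\theta^*)}\le\frac{n^{1+o(1)}v_t}{\pi_{t-1}(\theta^*)}. \tag{13}$$

For delayed sampling, $\kappa_t(\theta)\propto\pi_t(\theta)\prod_{u\le t}\rho_u(x_u\mid\theta)$. Hence $\kappa_t(\bar\pi/\pi_t)=Y_t\,\kappa_t(\theta^*)/\pi_t(\theta^*)$, where

$$Y_t=\int\bar\pi(\theta)\prod_{u\le t}\frac{\rho_u(x_u\mid\theta)}{\rho_u(x_u\mid\theta^*)}\,d\theta.$$

Since $w_t\kappa_t=W_t\tilde\kappa_t$, we obtain

$$\xi_t=v_tY_t\,\frac{\tilde\kappa_t(\theta^*)}{\pi_{t-1}(\theta^*)}.$$

Given $\theta^*$, the process $Y_t$ is a nonnegative martingale with $Y_0=\int\bar\pi\le n^{o(1)}$. The maximal inequality gives $\max_tY_t\le n^{o(1)}$ with high probability.

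It remains to bound $\tilde\kappa_t(\theta^*)$. Let $K_t$ count the hidden species simulated through step $t$. A supercritical CRBD process conditioned on eventual extinction is the subcritical process with the two rates exchanged. Its expected size is therefore bounded on $U$, which gives
$$\mathbb E[K_t\mid\theta^*]\le CA_t\le Ct\log n.$$
Markov's inequality at the powers of two and at $T$ shows that, with high probability, $K_t\le t\log^3n$ for all $t$.

The density $\tilde\kappa_t$ is a product of two gamma densities with shapes at most $C+t+K_t$. A gamma density of shape $\alpha$, with any scale, is bounded at the point $x$ by $\alpha^\alpha e^{-\alpha}/(x\Gamma(\alpha))\le\sqrt\alpha/x$. Thus $\tilde\kappa_t(\theta^*)\le Ct\log^3n$, and

$$\xi_t\le\frac{n^{o(1)}\,t\,v_t}{\pi_{t-1}(\theta^*)}. \tag{14}$$

Insert Lemma 5(b,c) into (13) and (14), noting that $t=O(\log^5n)$ when $t-1$ is early. Summing with (12) proves both bounds. ∎

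**Proof of Theorem 1.** Lemma 6 covers $N\le\sqrt n$. Lemmas 4(c) and 7, with $\delta/2$ in place of $\delta$, cover the rest of the failure range.

By Lemma 4(a,b), $\Sigma\le Te^{\lambda_0\bar h}=n^{O(1)}$ and $\mathcal M\le n^{(1+o(1))\log\log n}$. Success follows from Lemmas 8 and 2. ∎

**Proof of Theorem 2.** By Lemma 7, it suffices to show that for every fixed $0<c<c_*$ the first $d=\lfloor c\log n\rfloor$ branches are regular with high probability.

Consider first the rule based on the number of tips. Let $n_t$ be the number of tips below the $t$-th node on the first descent, with $n_0=n$. Let $z_t$ be the age of that node on the $y$ scale. The position of the maximum in an independent, identically distributed sample is uniform and independent of its value. Given both, the other values are independent and conditioned to lie below the maximum.

We may therefore generate the successive left subtree sizes as $\lceil(n_{t-1}-1)u_t\rceil$, with independent uniform $u_t$. Each step adds a rounding error of at most one and at least halves the previous error, so

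$$\Big|n_t-n\prod_{s\le t}\min(u_s,1-u_s)\Big|\le2.$$

The variable $-\log\min(u_s,1-u_s)$ is $\log2$ plus a standard exponential. Hence, for some $\varepsilon>0$, with high probability for all $t\le d$,

$$n_t\ge n^\varepsilon,\qquad \log\frac{n_{t-1}}{n_t}=O(\log d),\qquad \log\frac{n}{n_t}=(1+\log2)t+O(d^{2/3}).$$

The maximum of $k$ independent uniforms has the law of $e^{-E/k}$, with $E$ standard exponential. Applying this at successive nodes gives

$$-\log(1-e^{-z_t})=\sum_{s=0}^t\frac{E_s}{n_s-1},$$

with independent standard exponentials $E_s$. With high probability $E_0,\dots,E_d$ all lie in $[d^{-2},d]$. The sum is then $d^{O(1)}/n_t$, so $z_t=\log n_t+O(\log d)$. The actual ages are $z_t/r_0+O(1)$, which proves regularity with $\beta=(1+\log2)/r_0$.

Finally, the two rules agree at these nodes with high probability. A subtree on tips $a,\dots,b$ has total length $\sum_{a\le i<b}h_i+O(\log n)$, with or without its stem. By Bernstein's inequality and a union bound over all blocks, every subtree with $m$ tips has total length $m\,\mathbb Eh_1+O(\sqrt m\log n)$.

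With high probability $|2u_t-1|\ge d^{-2}$ for all $t\le d$. The two subtree sizes then differ by at least $n_{t-1}d^{-2}-2$. This dominates the error term, because $n_{t-1}\ge n^\varepsilon$. ∎

**Proof of Theorem 3.** Here $k_t=0$, so $\mathcal M=1$. With cutting, $\Sigma\le e^{\lambda_0}T\le n^{1+o(1)}$. Without cutting, $\Sigma=n^{O(1)}$ always, and $\Sigma\le n^{1+o(1)}$ when $\mu_0\le\lambda_0/2$, by Lemma 4(e). All the success statements follow from Lemmas 8 and 2.

Lemma 6 gives failure for $N=o(n)$. It remains to treat immediate sampling with $\sqrt n\le N\le n^{2-\delta}$.

Let $D$ be the last step of the first descent. No speciation observation has yet been made, so $p_\theta(\bar h)\le L_t\le1$ for $t\le D$. By (7) and Lemma 4, Lemma 3 applies with $B=B_1$, $R=1$ and $V=e^{\omega^2}=n^{o(1)}$. Moreover, $\mathbb P(\zeta<D)\le DV^4/N\to0$. Thus $\widetilde Z_D\ge1/(2V^2)$ with high probability.

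Let $G=\{\theta\in U_n\}$, so that $\Pi_T(G)\to1$. The disc $U_n$ has area $n^{-1+o(1)}$, and on it $L_D=p_\theta(\bar h)=n^{-1+o(1)}$. Hence $\gamma_D(G)=n^{-2+o(1)}$.

By Lemma 1(c), the probability that any particle kept at step $D+1$ has its rates in $U_n$ is at most
$$o(1)+2V^2N\gamma_D(G)\to0.$$
Therefore $\widehat\gamma_T(G)=0$ with high probability, and (6) gives failure. ∎
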